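\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,enumitem}
\usepackage[a4paper,margin=1.1in]{geometry}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{Nie}{Nie's inequality}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Sharper anti-concentration inequalities for matrices\\ with jointly Gaussian entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M$ be an $m\times m$ matrix with jointly Gaussian entries such that $\PP(|x^*My|>\alpha)\ge\frac12$ for all unit vectors $x,y$. Nie proved that, with probability $1-O(\varepsilon)$, its minimum singular value exceeds $\varepsilon^2\alpha^2/(m^3s)$, where $s$ bounds the typical norm of $M$. We raise this threshold to $\varepsilon\alpha m^{-3/2}$ and remove the assumption on the norm. If the hypothesis holds for $M-\EE M$, the threshold becomes $\varepsilon\alpha m^{-1}$. This is optimal for self-adjoint matrices, where only $x=y$ is tested.

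Testing $M-\EE M$ against matrices of rank at most three (five in the real symmetric case), rather than rank one, gives the optimal threshold $\varepsilon\alpha m^{-1/2}$ and an optimal Wegner estimate. This extends the Sankar--Spielman--Teng bound to correlated noise whose covariance may have rank $O(m)$. For circularly symmetric complex noise, rank one already suffices.
\end{abstract}

\section{Introduction}
This paper concerns the invertibility of Gaussian matrices with an arbitrary mean and a possibly very degenerate covariance. For an $m\times m$ matrix $M$, we write $\sigma_1(M)\ge\cdots\ge\sigma_m(M)$ for the singular values and $N_M(t)$ for the number of them in $[0,t]$. The letters $C$ and $c$ stand for positive absolute constants, which may change between occurrences.

\subsection{Minimum singular value under the global small-ball condition}
Bounds on $\sigma_m(M)$ for dependent entries usually exploit a specific structure, such as correlations confined to transposed positions \cite{GNT} or entries that are polynomials in smoothed variables \cite{Bhaskara}. Motivated by the sparse linear system solver of Peng and Vempala \cite{PV}, Nie \cite{Nie} found a condition for jointly Gaussian entries that involves no such structure.

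\begin{definition}[\cite{Nie}]
A type $T$ is one of: real, complex, real symmetric, self-adjoint. Let $S_{m,T}$ consist of the pairs $(x,y)$ of unit vectors in $\CC^m$, where $x,y$ must be real for the two real types, and $x=y$ for the two self-adjoint types. The global small-ball probability of $M$ is
$$P_{\alpha,T}(M):=\inf_{(x,y)\in S_{m,T}}\PP\left(|x^*My|>\alpha\right).$$
\end{definition}

\begin{Nie}\cite[Theorem 1.6]{Nie}
If $M$ has type $T$ and jointly Gaussian entries, $P_{\alpha,T}(M)\ge\frac12$ and $\PP(\sigma_1(M)>s)\le\frac18$, then for all $\varepsilon\ge0$,
$$\PP\left(\sigma_m(M)\le\frac{\varepsilon^2\alpha^2}{m^3s}\right)\le C\varepsilon.$$
\end{Nie}

We know of no better published bound in this generality. Our first main result improves the dependence on each parameter.

\begin{theorem}\label{main-1}
Let $M$ be an $m\times m$ matrix of type $T$ whose entries are jointly Gaussian, and let $\alpha,\varepsilon>0$.
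\begin{enumerate}[label=(\arabic*)]
\item If $P_{\alpha,T}(M)\ge\frac12$, then
$$\PP\left(\sigma_m(M)\le\frac{\varepsilon\alpha}{m^{3/2}}\right)\le C\varepsilon.$$
\item If $P_{\alpha,T}(M-\EE M)\ge\frac12$, then
$$\PP\left(\sigma_m(M)\le\frac{\varepsilon\alpha}{m}\right)\le C\varepsilon.$$
\end{enumerate}
\end{theorem}

Nie's hypotheses force $s\ge\alpha$. So for $\varepsilon\le1$, part (1) gains a factor $m^{3/2}s/(\varepsilon\alpha)\ge m^{3/2}$ while assuming less.

Part (2) is optimal in both $m$ and $\varepsilon$ for the self-adjoint types. Indeed, let $g$ be standard normal and let
\begin{equation}\label{example}
M=gI+\diag\left(\tfrac1m,\tfrac2m,\ldots,1\right).
\end{equation}
The hypothesis holds with $\alpha=\frac12$, and $\PP(\sigma_m(M)\le\frac{\varepsilon}{2m})\ge\frac\varepsilon8$ for $\varepsilon\le1$.

The best exponent in part (1) is tied to Hurwitz's problem on sums of squares.

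\begin{theorem}\label{lower}
Let $n\ge2$, and suppose that $\norm{x}^2\norm{y}^2=\sum_{j=1}^{\ell}\pm B_j(x,y)^2$ for some real bilinear forms $B_j$ on $\RR^n\times\RR^n$. Then for some $m\le C\ell\log n$ there is an $m\times m$ matrix $M$ of real symmetric type $T$, with jointly Gaussian entries, such that
$$P_{1/2,T}(M)\ge\frac12\qquad\text{and}\qquad\PP\left(\sigma_m(M)\le8n^{-3/2}\right)\ge c.$$
\end{theorem}

If part (1) holds with $m^\kappa$ in place of $m^{3/2}$, it follows that every such identity has $\ell\ge n^{3/(2\kappa)-o(1)}$. This has two consequences, neither of which is used later.

First, the recent preprint \cite[Theorem 35 and the accompanying discussion]{ETH} writes $\norm{x}^2\norm{y}^2$ as a sum of $n^{\sqrt2+o(1)}$ products of two bilinear forms with integer coefficients. Each product is a difference of two squares, so that result gives $\kappa\ge3/(2\sqrt2)>1.06$. The two parts of Theorem \ref{main-1} thus need different exponents.

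Second, taking real parts turns $\ell$ complex squares into $2\ell$ signed real squares. Any $\kappa<\frac32$ would therefore show that $n^{1+\Omega(1)}$ complex squares are needed. By a theorem of Hrube\v{s}, Wigderson and Yehudayoff \cite{HWY}, this implies that the permanent requires noncommutative circuits of exponential size. We do not determine the best $\kappa$.

\subsection{Minimum singular value at the scale of independent entries}
For a matrix $G$ of independent standard normal entries, $\sigma_m(G)$ has order $m^{-1/2}$ \cite{Edelman}. Sankar, Spielman and Teng \cite{SST} proved that every deterministic real $A$ satisfies
$$\PP\left(\sigma_m(A+G)\le\varepsilon m^{-1/2}\right)\le C\varepsilon.$$
Aizenman, Peled, Schenker, Shamis and Sodin \cite{APSSS} treated self-adjoint $A$ and GOE or GUE noise $G$, for which they also proved the Wegner estimate $\EE N_{A+G}(t)\le C\sqrt m\,t$. Hu, Song and Wu \cite{HSW} recently determined how $\EE\sigma_m(A+G)$ depends on $A$ for independent real entries.

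By conditioning, the bounds of \cite{SST,APSSS} extend to Gaussian noise whose covariance dominates the identity, which requires a covariance of rank $\Omega(m^2)$. Our second main result shows that the covariance only has to be nondegenerate on matrices of bounded rank.

\begin{definition}
Let $V_T$ be the real vector space of $m\times m$ matrices of type $T$, with inner product $\langle Z,A\rangle=\Re\Tr(Z^*A)$ and norm $\norm{\cdot}_F$. Put
$$r_T:=\begin{cases}2&\text{if $T$ is complex,}\\3&\text{if $T$ is real or self-adjoint,}\\5&\text{if $T$ is real symmetric.}\end{cases}$$
The low-rank small-ball probability of $M$ is
$$Q_{\alpha,T}(M):=\inf_Z\PP\left(|\langle Z,M\rangle|>\alpha\right),$$
where $Z\in V_T$ has $\norm{Z}_F=1$ and rank at most $r_T$.
\end{definition}

With rank one in place of $r_T$, this would be exactly $P_{\alpha,T}(M)$, except that for the complex type it tests $\Re(x^*My)$ instead of $x^*My$.

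\begin{theorem}\label{main-2}
Let $M$ be an $m\times m$ matrix of type $T$ whose entries are jointly Gaussian. If $Q_{\alpha,T}(M-\EE M)\ge\frac12$ for some $\alpha>0$, then
$$\EE N_M(t)\le\frac{C\sqrt m\,t}{\alpha}$$
for all $t>0$. In particular, for $1\le k\le m$ and $\varepsilon>0$,
$$\PP\left(\sigma_{m-k+1}(M)\le\frac{\varepsilon\alpha k}{\sqrt m}\right)\le C\varepsilon.$$
\end{theorem}

No upper bound on the mean or on the covariance is assumed. Independent real entries show that the bound on $\sigma_m(M)$ is optimal in both $m$ and $\varepsilon$. Example (\ref{example}) shows that rank one is not enough for the self-adjoint types.

Rank one is enough when the noise is circularly symmetric. Here a standard complex normal variable has density $\pi^{-1}e^{-|z|^2}$.

\begin{theorem}\label{main-3}
Let $M=M_0+\sum_{i=1}^nz_iA_i$, where $M_0,A_1,\ldots,A_n$ are deterministic $m\times m$ matrices and the $z_i$ are independent standard complex normal variables. If $P_{\alpha,T}(M-M_0)\ge\frac12$ for the complex type $T$ and some $\alpha>0$, then $\EE\left(N_M(t)^2\right)\le4mt^2/\alpha^2$ for all $t>0$. In particular,
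$$\PP\left(\sigma_{m-k+1}(M)\le\frac{\varepsilon\alpha k}{\sqrt m}\right)\le4\varepsilon^2$$
for $1\le k\le m$ and $\varepsilon>0$.
\end{theorem}

For $k=1$ this is again optimal, since independent standard complex entries give $\PP(\sigma_m\le\varepsilon m^{-1/2})=1-e^{-\varepsilon^2}$ \cite{Edelman}. We do not know the smallest admissible ranks in Theorem \ref{main-2}. In particular, for the real type under the hypothesis of Theorem \ref{main-1}(2) alone, we only know that the best exponent lies in $[\frac12,1]$.

All three upper bounds come from writing $\det(M^*M+t^2I)$ as the squared norm of a vector of polynomials of degree at most $m$. The direction of this vector turns quickly when $M$ has a small singular value, and the degree limits how quickly it can turn. For Theorem \ref{main-2}, we condition on an auxiliary random vector so that the Gaussian measure acquires this squared norm as a weight. Under that weight, a derivative costs $\sqrt m$ rather than $m$, and the low-rank condition ensures that enough noise survives the conditioning. This controls $N_M(t)$ down to $t=m^{-1/2}$. A smoothness estimate for the density of states then reaches all smaller $t$.

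\subsection{Matrix anti-concentration with random coefficient matrices}
As an application, we strengthen the matrix anti-concentration inequality \cite[Theorem 1.8]{Nie}. Under the hypothesis of part (1) below, that inequality has threshold $\varepsilon^2\alpha^2\beta/(m^3s)$ and an additional error term $C\,\PP(\sigma_1(M)>s)$.

\begin{theorem}\label{main-4}
Let $\alpha,\varepsilon>0$, $0<\beta\le1$ and $n\ge\frac{Cm}{\beta}\log\frac2\beta$. Consider
$$M:=M_0+\frac1{\sqrt n}\sum_{i=1}^ng_iM_i,$$
where the $M_i$ are $m\times m$ random matrices of type $T$, the $g_i$ are real standard normal variables, and all are independent. Let $M'$ be a uniformly chosen one of $M_1,\ldots,M_n$.
\begin{enumerate}[label=(\arabic*)]
\item If $P_{\alpha,T}(M')\ge\beta$, then $\PP\left(\sigma_m(M)\le\varepsilon\alpha\sqrt\beta/m\right)\le C\varepsilon+e^{-cn\beta}$.
\item If $Q_{\alpha,T}(M')\ge\beta$, then $\PP\big(\sigma_m(M)\le\varepsilon\alpha\sqrt{\beta/m}\big)\le C\varepsilon+e^{-cn\beta}$.
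\item If $T$ is complex, $P_{\alpha,T}(M')\ge\beta$, and the $g_i$ are instead standard complex normal, then $\PP\big(\sigma_m(M)\le\varepsilon\alpha\sqrt{\beta/m}\big)\le C\varepsilon^2+e^{-cn\beta}$.
\end{enumerate}
\end{theorem}

For example, let $M_i=a_ib_i^T$ for independent uniform sign vectors $a_i,b_i$. The Paley--Zygmund inequality gives the hypothesis of (2) with $\alpha=\frac12$ and $\beta=\frac1{16}$, so $O(m)$ Gaussian coefficients suffice. Chenakkod, Derezi\'nski, Dong and Rudelson \cite{CDDR} constructed a particular perturbation from $O(m)$ random numbers that matches the conditioning of Gaussian noise. Their construction also has small storage cost, which our general criterion does not address.

\section{Proofs of Theorem \ref{main-1} and Theorem \ref{lower}}
Here and in the proof of Theorem \ref{main-2}, we write
$$M=M(g)=M_0+X(g),\qquad X(g)=\sum_{i=1}^ng_iA_i,$$
where $M_0,A_1,\ldots,A_n\in V_T$ are deterministic and $g$ is a standard Gaussian vector in $\RR^n$. We choose singular value decompositions $M=\sum_j\sigma_ju_jv_j^*$ with real vectors for the real types, and with $u_j=\pm v_j$ for the self-adjoint types.

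\subsection{The vector of minors}
Fix $t>0$. Let $p(M)$ be the vector of all $m\times m$ minors of the $2m\times m$ matrix $\binom{M}{tI}$. Its coordinates are polynomials of degree at most $m$ in the entries of $M$. By the Cauchy--Binet formula,
\begin{equation}\label{CB}
\norm{p(M)}^2=\det(M^*M+t^2I)>0.
\end{equation}
For a complex matrix $A$, let $p=p(M)$ and $p'=\frac{d}{dz}p(M+zA)|_{z=0}$, and define
\begin{equation}\label{defq}
q_M(A):=\frac{\norm{p'}^2}{\norm{p}^2}-\frac{|p^*p'|^2}{\norm{p}^4}
=\partial_z\partial_{\bar z}\log\norm{p(M+zA)}^2\Big|_{z=0}.
\end{equation}

\begin{lemma}\label{lemma-q}
For all $M$ and $A$,
$$q_M(A)=\sum_{j,k}\frac{t^2\,|u_j^*Av_k|^2}{(\sigma_j^2+t^2)(\sigma_k^2+t^2)}
\ge\frac1{4t^2}\sum_{j,k:\ \sigma_j,\sigma_k\le t}|u_j^*Av_k|^2.$$
\end{lemma}
\begin{proof}
Let $R=(M^*M+t^2I)^{-1}$. By (\ref{CB}), the derivative $\partial_z$ of the logarithm is $\Tr(RM^*A)$, evaluated at $M+zA$. Applying $\partial_{\bar z}$ gives
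$$q_M(A)=\Tr(RA^*A)-\Tr(RA^*MRM^*A).$$
Since $I-MRM^*=t^2(MM^*+t^2I)^{-1}$, this equals $t^2\Tr\left(RA^*(MM^*+t^2I)^{-1}A\right)$. Expanding in singular vectors gives the identity, and the inequality follows by dropping terms.
\end{proof}

The next lemma combines two known devices. One is the expression of length through zeros of random linear combinations, as in Edelman and Kostlan \cite{EK}. The other is the rotation of two Gaussian vectors in Kane's bound on Gaussian surface area \cite{Kane}.

\begin{lemma}\label{lemma-length}
Let $h$ be an independent copy of $g$, and let $\Gamma(g):=\EE_h\sqrt{q_{M(g)}(X(h))}$. For every seminorm $W$ on $\RR^n$,
$$\EE\big((1+W(g))\,\Gamma(g)\big)\le m\,(1+2\,\EE W(g)).$$
\end{lemma}
\begin{proof}
Fix $g,h$ and put $g_\theta=g\cos\theta+h\sin\theta$. Regard $p(\theta):=p(M(g_\theta))$ as a vector in a real Euclidean space, and let $\psi=p/\norm{p}$. Then
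$$\norm{\psi'}^2=\frac{\norm{p'}^2}{\norm{p}^2}-\frac{(\Re\,p^*p')^2}{\norm{p}^4}\ge q_{M(g_\theta)}(X(g_\theta')).$$
By Crofton's formula, the length of $\psi$ is $\pi$ times the mean number of zeros of $\langle a,p(\theta)\rangle$ in $[0,2\pi)$, where $a$ is a uniform unit vector. For almost every $a$ this is a nonzero trigonometric polynomial of degree at most $m$, so it has at most $2m$ zeros. Hence
$$\frac1{2\pi}\int_0^{2\pi}(1+W(g_\theta))\sqrt{q_{M(g_\theta)}(X(g'_\theta))}\,d\theta\le m\,(1+W(g)+W(h)).$$
Now take expectations, noting that $(g_\theta,g'_\theta)$ has the law of $(g,h)$ for each $\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{main-1}}
Let $\nu(x,y):=\left(\sum_i|x^*A_iy|^2\right)^{1/2}$ be the standard deviation of $x^*My$. To handle the mean, we compare $x^*X(g)y$ with $\nu(x,y)$ uniformly in $x$ and $y$.

As in \cite{Nie}, we use the following consequence of Warren's theorem \cite{Warren}. If each $F_\xi$ is a real polynomial of degree at most $4$ in $d$ variables, then the sets $\{\xi:F_\xi(\theta)>0\}$, $\theta\in\RR^d$, form a family of VC-dimension at most $Cd$.

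\begin{lemma}\label{lemma-width}
There is a seminorm $W$ on $\RR^n$ with $\EE W(g)\le C\sqrt m$ such that
$$|x^*X(g)y|\le W(g)\,\nu(x,y)$$
for all $g\in\RR^n$ and $x,y\in\CC^m$.
\end{lemma}
\begin{proof}
We may assume that some $A_i$ is nonzero. Let $a(x,y)=(\Re\,x^*A_iy)_{i\le n}$, and let $\mathcal A\subseteq S^{n-1}$ consist of the normalizations of the nonzero vectors $a(x,y)$. This set is symmetric, so $W(g):=\sup_{a\in\mathcal A}\langle a,g\rangle$ is a seminorm. After multiplying $x$ by a suitable phase, we have
$$|x^*X(g)y|=\langle a(x,y),g\rangle\le W(g)\norm{a(x,y)}\le W(g)\,\nu(x,y).$$

The vector $a(x,y)$ is quadratic in $4m$ real parameters, so the half-spaces $\{\xi:\langle a,\xi\rangle>0\}$, $a\in\mathcal A$, have VC-dimension at most $Cm$. By Dudley's covering theorem \cite[Section 8.3]{Vershynin}, the indicators of a family of VC-dimension $d$ have a $\delta$-net of size at most $(2/\delta)^{Cd}$ in $L^2$ of any probability measure, for $0<\delta<1$.

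The half-spaces of $a$ and $a'$ differ on a set of Gaussian measure $\angle(a,a')/\pi\ge\norm{a-a'}/\pi$. Thus $\mathcal A$ has a Euclidean $\delta$-net of size at most $(C/\delta)^{Cm}$ for $0<\delta\le2$. Dudley's entropy integral \cite[Section 8.1]{Vershynin} gives
$$\EE W(g)\le C\int_0^2\sqrt{m\log(C/\delta)}\,d\delta\le C\sqrt m.$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{main-1}]
A centered complex Gaussian variable $\xi$ with $\EE|\xi|^2=\nu^2$ satisfies $\EE|\xi|\ge\nu\sqrt{2/\pi}$. Indeed, $|\xi|^2$ has the law of $\nu^2(\tau\gamma_1^2+(1-\tau)\gamma_2^2)$ for some $\tau\in[0,1]$ and independent standard normal $\gamma_1,\gamma_2$, and the square root is concave. Apply this to $\xi=u_m^*X(h)v_m$ with $g$ fixed. By Lemma \ref{lemma-q},
\begin{equation}\label{speed}
\Gamma(g)\ge\frac{\nu(u_m,v_m)}{\sqrt{2\pi}\,t}\qquad\text{whenever }\sigma_m(M)\le t.
\end{equation}
Up to the sign of $u_m$, the pair $(u_m,v_m)$ belongs to $S_{m,T}$.

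In part (2), the hypothesis gives $\nu^2\ge\alpha^2/2$ on $S_{m,T}$. Lemma \ref{lemma-length} with $W=0$, (\ref{speed}) and Markov's inequality yield
$$\PP(\sigma_m(M)\le t)\le\frac{2\sqrt\pi\,mt}{\alpha}.$$

In part (1), the hypothesis gives $|x^*M_0y|^2+\nu(x,y)^2=\EE|x^*My|^2\ge\alpha^2/2$ on $S_{m,T}$. Take $W$ from Lemma \ref{lemma-width}. Since $M_0=M-X(g)$,
$$\frac\alpha{\sqrt2}\le|u_m^*M_0v_m|+\nu(u_m,v_m)\le\sigma_m(M)+(1+W(g))\,\nu(u_m,v_m).$$
If $\sigma_m(M)\le t\le\alpha/5$, then this and (\ref{speed}) give $(1+W(g))\Gamma(g)\ge\alpha/(2\sqrt{2\pi}\,t)$. By Lemma \ref{lemma-length} and Markov's inequality,
$$\PP(\sigma_m(M)\le t)\le\frac{Cm^{3/2}t}{\alpha}$$
for $t\le\alpha/5$. For larger $t$ this bound is trivial once $C\ge5$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
The identity provides a linear map $A:\RR^n\to\RR^{\ell\times n}$ and a diagonal sign matrix $J$ with
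$$A(g)^TJA(g)=r^2I_n,\qquad r:=\norm{g}/\sqrt n.$$
In particular $\ell\ge n$. We want to use the concentration of $r$ while keeping the mean of $M$ positive definite. So we put $J$ into the noise, as the coefficient of an additional variable $h$, and remove the dependence on $h$ by a rational approximation.

Let $g\in\RR^n$ and $h\in\RR$ be independent and standard Gaussian. The event
$$E:=\{1\le h\le2,\ 1\le r\le1+n^{-1/2}\}$$
has probability at least $c$, by the central limit theorem for $\norm{g}^2$. Let $k=\lceil2\log n\rceil$ and $\theta_j=\pi j/k$ for $1\le j\le k$. On $E$, define
$$f_j:=\frac{r^2}{h}\cos^2\theta_j+h\sin^2\theta_j,\qquad \frac1f:=\frac1k\sum_{j=1}^k\frac1{f_j},\qquad \tau:=\frac{h-r}{h+r}.$$
Then $|\tau|\le\frac13$. The Fourier series of the Poisson kernel gives $r/f_j=\sum_{l\in\mathbb Z}\tau^{|l|}e^{2il\theta_j}$. Averaging over $j$, we get $r/f=(1+\tau^k)/(1-\tau^k)$, and so
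\begin{equation}\label{approx}
|f-r|\le6\cdot3^{-k}\le6n^{-3/2}.
\end{equation}

Consider the quadratic form
$$k\sum_{j=1}^k\left(h\sin^2\theta_j\norm{y_j}^2+2\cos\theta_j\,w_j^TA(g)y_j-h\,w_j^TJw_j\right)$$
in $y_j\in\RR^n$ and $w_j\in\RR^\ell$. Let $Y$ be its symmetric matrix in the coordinates $y=\sum_jy_j$ and $z=(y_2,\ldots,y_k,w_1,\ldots,w_k)$. Then $Y$ is linear in $(g,h)$ and has size $m=k(n+\ell)\le C\ell\log n$.

On $E$, given $y$, choose
$$y_j=\frac{f}{kf_j}\,y,\qquad w_j=\frac{\cos\theta_j}{h}\,JA(g)y_j.$$
Then $\sum_jy_j=y$. At this point, the gradient of the form in each $w_j$ is zero, and its gradient in each $y_j$ is $2kf_jy_j=2fy$. In the new coordinates this says that $Y(y,z)=(fy,0)$. For unit $y$, the norm of $z$ is bounded on $E$ by a deterministic number $L_0>0$.

Let $d_i=1+in^{-3/2}$, $L=L_0n^{3/2}$ and $S=\diag(I_n,LI_{m-n})$, and put
$$M:=\diag(d_1,\ldots,d_n,I_{m-n})-SYS.$$
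For each real unit $x$, the variable $x^TMx$ is Gaussian with mean at least $1$. Hence $P_{1/2,T}(M)\ge\frac12$. On $E$, (\ref{approx}) gives an $i$ with $|d_i-f|\le7n^{-3/2}$. Taking $y=e_i$, we find
$$M(e_i,z/L)=\big((d_i-f)e_i,\ z/L\big).$$
Thus $\sigma_m(M)\le8n^{-3/2}$ on $E$. \qed

\section{Proofs of Theorem \ref{main-2} and Theorem \ref{main-3}}
For Theorem \ref{main-2} we rescale so that $\alpha=1$. A centered real Gaussian variable of variance less than $1$ exceeds $1$ in absolute value with probability less than $\frac12$. The hypothesis therefore implies
\begin{equation}\label{flat}
\Var\langle Z,M\rangle\ge\norm{Z}_F^2\qquad\text{for all $Z\in V_T$ of rank at most $r_T$,}
\end{equation}
and this is all we use.

\subsection{Counting singular values above the scale $m^{-1/2}$}
Gaussian laws weighted by $\det(MM^T)$ are used in \cite{HSW} for independent entries, through a comparison of eigenvalue diffusions. In the next proof a similar weight arises by conditioning, so no invariance of the noise is needed.

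\begin{lemma}\label{lemma-count}
Under (\ref{flat}), for all $t>0$,
$$\EE N_M(t)\le4+4mt^2.$$
If $T$ is real or complex, then also $\EE N_M(t)\le2+2\sqrt m\,t$.
\end{lemma}
\begin{proof}
Given $g$, let $y\in\CC^m$ be a circular complex Gaussian vector with covariance $(M^*M+t^2I)^{-1}$. By (\ref{CB}), the joint density of $(g,y)$ is
\begin{equation}\label{joint}
(2\pi)^{-n/2}\pi^{-m}\norm{p(M(g))}^2\exp\left(-\tfrac12\norm{g}^2-\norm{M(g)y}^2-t^2\norm{y}^2\right).
\end{equation}
Let $V_y=\{A\in V_T:Ay=0\}$ and $K_y=X^{-1}(V_y)\subseteq\RR^n$. Define
$$\Theta:=\sum_eq_M(X(e)),$$
where $e$ runs over an orthonormal basis of $K_y$. The sum does not depend on the basis.

We first bound $\EE\Theta$ from above. For a standard Gaussian measure $\gamma$ in any dimension, the Hermite expansion of a polynomial $F$ of degree at most $m$ gives
$$\int\norm{\nabla F}^2d\gamma\le m\int|F|^2d\gamma.$$
Fix $y$ and write $g=g'+g''$ with $g'\in K_y$ and $g''\perp K_y$. Apply this inequality on $K_y$ to each coordinate of $p=p(M(g'+g''))$. By (\ref{defq}),
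$$\int\Theta\norm{p}^2d\gamma(g')\le\int\sum_e\norm{\partial_ep}^2d\gamma(g')\le m\int\norm{p}^2d\gamma(g').$$
The vector $M(g)y$ does not depend on $g'$. We may therefore multiply by the remaining factors of (\ref{joint}) and integrate over $g''$ and $y$, obtaining
\begin{equation}\label{theta}
\EE\Theta\le m.
\end{equation}

We next bound $\Theta$ from below. Let $\Pi$ be the orthogonal projection onto the span of $\Re y$ and $\Im y$ for the two real types, and onto $\CC y$ otherwise. Then $V_y=\{A\in V_T:A\Pi=0\}$. The orthogonal projection $\pi_y$ from $V_T$ onto $V_y$ is
$$\pi_y(A)=\begin{cases}A(I-\Pi)&\text{if $T$ is real or complex,}\\(I-\Pi)A(I-\Pi)&\text{otherwise.}\end{cases}$$
Every $U\in V_y^\perp$ accordingly satisfies $U=U\Pi$ or $U=U\Pi+\Pi U(I-\Pi)$. In all four cases, its rank is at most $r_T-1$.

Let $X^\dagger:V_T\to\RR^n$ be the adjoint of $X$. Then $\norm{X^\dagger Z}^2=\Var\langle Z,M\rangle$ and $K_y^\perp=X^\dagger(V_y^\perp)$. For every $Z\in V_T$ of rank one, (\ref{flat}) gives
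\begin{equation}\label{survive}
\sum_e\langle Z,X(e)\rangle^2=\min_{U\in V_y^\perp}\norm{X^\dagger(Z-U)}^2\ge\min_{U\in V_y^\perp}\norm{Z-U}_F^2=\norm{\pi_y(Z)}_F^2.
\end{equation}

Write $N=N_M(t)$, and let $j,k$ range over the indices of singular values at most $t$. Note that $\sum_k\norm{\Pi v_k}^2\le\Tr\Pi\le2$. For the self-adjoint types, Lemma \ref{lemma-q} and (\ref{survive}) with $Z=v_kv_k^*$ give
$$4t^2\Theta\ge\sum_k\left(1-\norm{\Pi v_k}^2\right)^2\ge N-4,$$
and (\ref{theta}) finishes the proof. For the other types we take $Z=u_jv_k^*$, which gives
$$4t^2\Theta\ge\sum_{j,k}\left(1-\norm{\Pi v_k}^2\right)\ge N(N-2).$$
Hence $\EE\left((N-1)^2\right)\le1+4mt^2$, and so $\EE N\le2+2\sqrt m\,t\le4+4mt^2$.
\end{proof}

\subsection{Smoothness of the density of states}
Because of its additive constant, Lemma \ref{lemma-count} says nothing about $\sigma_m(M)$. To remove the constant, we show that the density of states has no peaks narrower than $m^{-1/2}$. We begin with a local form of the classical Nikolskii inequality for the Hermite weight.

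\begin{lemma}\label{lemma-nik}
Let $f(\lambda)=F(\lambda)\exp\left(-\frac{(\lambda-a)^2}{2w^2}\right)$, where $a\in\RR$, $w\ge1$, and $F$ is a real polynomial of degree at most $d$, with $d\ge1$. Then for all $x\in\RR$,
$$|f(x)|\le C\sqrt d\int_\RR\left(\frac1{(1+\sqrt d\,|x-\lambda|)^3}+2^{-d}\right)|f(\lambda)|\,d\lambda.$$
\end{lemma}
\begin{proof}
If $a=0$ and $w=1$, then $f$ is a combination of eigenfunctions of $-\frac{d^2}{d\lambda^2}+\lambda^2$ with eigenvalues at most $2d+1$. Hence $\norm{f'}_2^2\le(2d+1)\norm{f}_2^2$. By translation and dilation, this holds for all $a$ and all $w\ge1$. The function $f'$ has the same form with degree at most $d+1$, so iteration gives
$$\|f^{(d)}\|_2\le(2\sqrt d)^d\norm{f}_2.$$
Moreover,
$$\norm{f}_\infty^2\le\norm{f}_2\norm{f'}_2\le2\sqrt d\norm{f}_2^2\le2\sqrt d\norm{f}_\infty\norm{f}_1,$$
and therefore $\norm{f}_2^2\le\norm{f}_\infty\norm{f}_1\le2\sqrt d\norm{f}_1^2$.

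Fix a Schwartz function $\phi$ with $0\le\hat\phi\le1$ and $\hat\phi=1$ on $[-1,1]$. Put $\Omega=4\sqrt d$ and $\phi_\Omega(\lambda)=\Omega\phi(\Omega\lambda)$. By Fourier inversion, the Cauchy--Schwarz inequality and Plancherel's theorem,
\begin{align*}
\norm{f-f*\phi_\Omega}_\infty&\le\frac1{2\pi}\int_{|\xi|>\Omega}|\hat f(\xi)|\,d\xi\le\Omega^{\frac12-d}\|f^{(d)}\|_2\\
&\le2^{-d}\Omega^{\frac12}\norm{f}_2\le2^{-d}\sqrt{8d}\norm{f}_1.
\end{align*}
It remains to use $|\phi_\Omega(\lambda)|\le C\sqrt d\,(1+\sqrt d\,|\lambda|)^{-3}$.
\end{proof}

Let $\Lambda(M)$ be the multiset of eigenvalues of $M$ for the self-adjoint types, and the multiset of the $2m$ numbers $\pm\sigma_j(M)$ otherwise. The following argument is a variant of Wegner's spectral averaging \cite{Wegner}, in which the direction of averaging depends on the singular vectors.

\begin{lemma}\label{lemma-smooth}
Assume (\ref{flat}), and assume that the covariance operator $\Sigma$ of $M$ on $V_T$ is invertible. Then the expected counting measure of $\Lambda(M)$ has a density $\rho$ such that, for all $x\in\RR$,
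$$\rho(x)\le C\sqrt m\left(1+\int_\RR\frac{\rho(\lambda)\,d\lambda}{(1+\sqrt m\,|x-\lambda|)^3}\right).$$
\end{lemma}
\begin{proof}
Let $b=1$ for the real types and $b=2$ otherwise. Up to a constant, Lebesgue measure on $V_T$ is the product of Haar measure for the eigenvectors or singular vectors and, respectively, the measure
$$\prod_{i<j}|\lambda_i-\lambda_j|^b\,d\lambda\qquad\text{or}\qquad\prod_{i<j}|\sigma_i^2-\sigma_j^2|^b\prod_i\sigma_i^{b-1}\,d\sigma;$$
see \cite[Section 4.1]{AGZ}. Single out one eigenvalue or singular value, and apply the same formula in size $m-1$ to the others. If $\varphi$ is the density of $M$, we obtain
\begin{equation}\label{weyl}
\rho(\lambda)=c_{m,T}\int\int_{V_{u,v}}\varphi(\lambda uv^*+H)\,|J(\lambda,H)|\,dH\,d\mu(u,v).
\end{equation}
Here $c_{m,T}>0$, the measure $\mu$ is uniform on $S_{m,T}$, and $V_{u,v}=\{H\in V_T:Hv=0,\ u^*H=0\}$. The Jacobian $J(\lambda,H)$ is, respectively,
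$$\det\big((H-\lambda I)|_{v^\perp}\big)^b\qquad\text{or}\qquad\lambda^{b-1}\det\big((H^*H-\lambda^2I)|_{v^\perp}\big)^b.$$
In the second case, (\ref{weyl}) extends from positive to negative $\lambda$ by the substitution $u\mapsto-u$. In both cases $J$ is a real polynomial in $(\lambda,H)$ of total degree at most $4m$.

Fix $(u,v)$ and let $P$ be the orthogonal projection from $V_T$ onto $V_{u,v}^\perp$. This space contains $uv^*$. Its elements satisfy $(I-uu^*)Z(I-vv^*)=0$, so they have rank at most $2\le r_T$. By (\ref{flat}), we have $P\Sigma P\succeq I$ on $V_{u,v}^\perp$. Hence there is $Z\in V_{u,v}^\perp$ with $P\Sigma Z=uv^*$ and $\norm{Z}_F\le1$. The matrix $B:=\Sigma Z$ satisfies
$$B-uv^*\in V_{u,v},\qquad0<\langle B,\Sigma^{-1}B\rangle=\langle Z,uv^*\rangle\le1.$$

Translating $H$ by $\lambda(B-uv^*)$ turns the integrand of (\ref{weyl}) into the absolute value of
$$f_{u,v,H}(\lambda):=\varphi(H+\lambda B)\,J\big(\lambda,H+\lambda(B-uv^*)\big).$$
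This function satisfies the assumptions of Lemma \ref{lemma-nik} with $d=4m$ and $w^{-2}=\langle B,\Sigma^{-1}B\rangle$. Apply that lemma and integrate over $(u,v,H)$ by Tonelli's theorem. Since $2^{-4m}\int\rho\le2m\cdot2^{-4m}\le1$, the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{main-2}}
Assume first that $\Sigma$ is invertible, and let $|x|\le m^{-1/2}$. Then
$$1+\sqrt m\,|\lambda|\le2(1+\sqrt m\,|x-\lambda|).$$
Splitting the real line dyadically and using Lemma \ref{lemma-count}, we get
$$\int_\RR\frac{\rho(\lambda)\,d\lambda}{(1+\sqrt m\,|\lambda|)^3}\le\sum_{j\ge0}8^{1-j}\cdot2\,\EE N_M\!\left(\frac{2^j}{\sqrt m}\right)\le\sum_{j\ge0}8^{1-j}\cdot2\,(4+4^{j+1})\le C.$$
Lemma \ref{lemma-smooth} now gives $\rho(x)\le C\sqrt m$. Consequently
\begin{equation}\label{wegner}
\EE N_M(t)\le C\sqrt m\,t
\end{equation}
for $t\le m^{-1/2}$.

Let $t>m^{-1/2}$. If $T$ is real or complex, (\ref{wegner}) follows from the second bound in Lemma \ref{lemma-count}. Otherwise, cover $[-t,t]$ by $\lceil\sqrt m\,t\rceil$ intervals of radius $m^{-1/2}$. For each center $\lambda$, the matrix $M-\lambda I$ satisfies (\ref{flat}). Summing the bound already proved over these matrices gives (\ref{wegner}).

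For general $\Sigma$, let $G$ be an independent standard Gaussian element of $V_T$. For $\delta>0$, the matrix $M+\delta G$ satisfies (\ref{flat}) and has invertible covariance. Since $N_M(t)\le\liminf_{\delta\to0}N_{M+\delta G}(2t)$, Fatou's lemma gives (\ref{wegner}) for $M$. The bound on $\sigma_{m-k+1}(M)$ is Markov's inequality for the event $N_M(t)\ge k$. \qed

\subsection{Proof of Theorem \ref{main-3}}
The variable $x^*(M-M_0)y$ is circular Gaussian with variance $\nu^2=\sum_i|x^*A_iy|^2$. It exceeds $\alpha$ in modulus with probability $e^{-\alpha^2/\nu^2}$, so the hypothesis gives $\nu\ge\alpha$ for all unit $x,y$. By Lemma \ref{lemma-q},
\begin{equation}\label{circ}
\sum_iq_M(A_i)\ge\frac{\alpha^2N_M(t)^2}{4t^2}.
\end{equation}

As in Nie's proof, we examine how an expected log-determinant changes under dilation. The function $F(z):=\log\norm{p(M_0+\sum_iz_iA_i)}^2$ is smooth and plurisubharmonic, with bounded first and second derivatives. Thus $\Phi(w):=\EE F(e^wz)$ is subharmonic on $\CC$. It depends only on $\Re w$, so it is convex on $\RR$. Since $\Phi(w)\le2mw+O(1)$ as $w\to+\infty$, convexity gives $\Phi'(0)\le2m$.

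Gaussian integration by parts and (\ref{defq}) give
$$\Phi'(0)=\EE\sum_i\left(z_i\partial_{z_i}F+\bar z_i\partial_{\bar z_i}F\right)=2\,\EE\sum_i\partial_{z_i}\partial_{\bar z_i}F=2\,\EE\sum_iq_M(A_i).$$
With (\ref{circ}), this proves $\EE\left(N_M(t)^2\right)\le4mt^2/\alpha^2$. The tail bound follows from Markov's inequality. \qed

\section{Proof of Theorem \ref{main-4}}
We follow the reduction in \cite{Nie}, which rests on the following sampling theorem \cite[Theorem 3.1]{Nie}. Consider a measurable family of sets of VC-dimension at most $d$, and $n\ge\frac{Cd}\beta\log\frac2\beta$ independent random points $\xi_i$. With probability at least $1-e^{-cn\beta}$, every set $R$ of the family with $\sum_i\PP(\xi_i\in R)\ge n\beta$ contains $\xi_i$ for at least $n\beta/2$ indices $i$.

Take $\xi_i=M_i$. For parts (1) and (3), use the sets $\{A:|x^*Ay|^2>\alpha^2\}$ with $(x,y)\in S_{m,T}$. For part (2), use the sets $\{A:\langle Z,A\rangle^2>\alpha^2\}$, where $Z\in V_T$ has unit norm and rank at most $r_T$. Writing $Z=UV^*$ with $U,V\in\CC^{m\times5}$, we see that both families are defined by polynomials of degree at most $4$ in at most $20m$ real parameters. Their VC-dimensions are therefore at most $Cm$.

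Condition on $M_0,\ldots,M_n$. Outside an event of probability $e^{-cn\beta}$, each test variable $x^*My$, respectively $\langle Z,M\rangle$, has conditional variance at least $\alpha^2\beta/2$. A centered real or complex Gaussian variable of variance at least $\nu^2>0$ exceeds $\nu/3$ in modulus with probability at least $\frac12$, because its real or imaginary part has variance at least $\nu^2/2$.

So the conditional law of $M$ satisfies the hypothesis of Theorem \ref{main-1}(2), Theorem \ref{main-2} or Theorem \ref{main-3}, respectively, with $\alpha\sqrt{\beta/18}$ in place of $\alpha$. Applying that theorem and averaging over $M_0,\ldots,M_n$ completes the proof. \qed

\end{document}
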